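# Maximally Permissive Resilient Supervisors Can Be Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study supervisors that resist a covert actuator attacker who knows the supervisor and eavesdrops on its control commands. Plants are finite, specifications are regular and supervisors are deterministic. The supervisor and the attacker are both normal, and the attacker observes no more than the supervisor. We show that it is decidable whether a resilient supervisor exists within given lower and upper bounds on the closed-loop behavior, and we then prove a dichotomy for maximal permissiveness. If the attacker can attack nothing, or misses at most one of the events that the supervisor observes, then every solvable instance has a finite-state resilient supervisor with the supremal behavior. In every other architecture there is an instance whose supremal resilient behavior exists and is a decidable language, but is achieved by no computable resilient supervisor. Three events suffice for this, and five suffice without a lower bound. In these architectures, the oracles that compute a maximally permissive resilient supervisor for every solvable instance are exactly those that compute a complete consistent extension of Peano arithmetic. We also show that it is undecidable whether a given finite-state resilient supervisor is maximally permissive, and whether a nonblocking resilient supervisor exists.

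## 1 Introduction

Supervisory control theory asks for a supervisor that is safe, nonblocking and maximally permissive. For finite plants and regular specifications, such a supervisor can be computed and needs only finite memory [2], even under partial observation [3]. It is natural to expect the same when the supervisor must also withstand attacks.

We consider the attack model of Lin, Thuijsman, Zhu, Ware, Su and Reniers [1]. Their attacker sees some plant events and all control commands. It may override the commands on some events, and it must not be detected before it has caused damage. Under normality assumptions, they synthesize the supremal attacker against a given supervisor. The synthesis of a resilient supervisor, which motivates their work, is left open as their Problem 2.

Later work searches for resilient supervisors of bounded size [4], [5]. Tai, Lin and Su [6] describe the unbounded problem as open. They treat the case of a prescribed closed-loop behavior, under a different notion of covertness, so permissiveness does not arise there. Against sensor attackers that share the supervisor's observations, Su [7] proves that the existence of a nonblocking resilient supervisor is decidable. In the related area of opacity, supremal behaviors are regular for one intruder with nested observations [8], and can be non-regular for several intruders [9]. Observable commands are studied in [10], for an intruder who does not know the supervisor. We know of no earlier result on maximal permissiveness in the model of [1].

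All our results use the normality assumptions of [1]. We allow a lower bound on the behavior as well as an upper bound, as in [5]. The contributions are the following.

1. **An optimal supervisor need not be computable.** Suppose some event is attackable, and two events observed by the supervisor are hidden from the attacker. Then there is an instance with a supremal resilient behavior that no computable resilient supervisor achieves. In all other architectures, every solvable instance has a finite-state supremal solution (Theorem 3 and Corollary 1). For a five-event architecture, uncomputability occurs without a lower bound, that is, in Problem 2 of [1] itself.
2. **The exact degree of the obstacle.** Solvability is decidable, and every solvable instance has a decidable maximal behavior (Theorems 1 and 2). In the architectures of item 1, what is needed to find the commands for such a behavior is exactly an oracle of PA degree (Corollary 1).
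3. **Undecidability of the associated questions.** Checking maximal permissiveness is $\Pi^0_1$-complete, and the existence of a computable maximally permissive solution is $\Sigma^0_3$-complete (Theorem 5). The existence of a nonblocking solution is $\Sigma^0_1$-complete (Theorem 6).

Several techniques are borrowed. Chatterjee and Doyen [11] represent counters by numbers of indistinguishable paths. Our decision procedure is a game version of the finite reachability tree [12], and greedy constructions of maximal behaviors go back at least to [13]. Repeating a simulation on a finite budget is due to Mayr [14], and detecting losses by a final count is used in [15]. Inseparable sets were used by Hanf and Myers [16] to obtain tile sets without computable tilings.

Section 2 fixes notation, and Section 3 describes the model. Section 4 shows what can be synthesized, and Section 5 shows what cannot. Section 6 concludes.

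## 2 Preliminaries

A plant is a deterministic finite automaton $G$ over $\Sigma$, with closed behavior $L(G)$ and marked behavior $L_m(G)$. The controllable and observable events form the sets $\Sigma_c$ and $\Sigma_o$. We write $\Sigma_{uc}=\Sigma-\Sigma_c$, and $P_o$ for the natural projection onto $\Sigma_o^*$.

A *command* is an element of $\Gamma=\{\gamma\subseteq\Sigma\mid\Sigma_{uc}\subseteq\gamma\}$, and a *supervisor* is a map $V:\Sigma_o^*\to\Gamma$. Its *behavior* $L(V/G)$ is the least language that contains $\epsilon$ and contains $s\sigma$ whenever $s\in L(V/G)$, $\sigma\in V(P_o(s))$ and $s\sigma\in L(G)$. The supervisor is *finite-state* if a finite Moore automaton computes it. It is *nonblocking* if every string of $L(V/G)$ has an extension in $L(V/G)\cap L_m(G)$.

A *counter machine* has counters $z_1,\dots,z_r$ and three kinds of instruction: increments, tests that either find a counter zero or decrement it, and a halting instruction. Every computably enumerable (c.e.) set is, effectively, the set of initial values of $z_1$ on which some counter machine halts. Halting from zero counters is $\Sigma^0_1$-complete [17].

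Let $\varphi_e$ be the $e$-th partial computable function. A function $\chi:\mathbb N\to\{0,1\}$ *separates* $(A_0,A_1)$ if $\chi(n)=i$ for all $n\in A_i$ and $i\in\{0,1\}$. A function has *PA degree* if, as an oracle, it computes a function separating the sets $\{e\mid\varphi_e(e)=i\}$, $i=0,1$. We use the following standard facts [18], [19].

- A function has PA degree iff it computes a complete consistent extension of Peano arithmetic.
- No computable function has PA degree. Some functions of PA degree are strictly weaker than the halting problem.
- Every function of PA degree computes an infinite path in each infinite tree whose levels are finite and can be computed.

## 3 System Setup

### 3.1 Basic Ideas

A covert attacker enables a disabled event only if it is sure that the event will cause damage in case it fires. The supervisor therefore protects a dangerous string by keeping it indistinguishable from a *decoy*, a string after which the same attack would be detected without causing damage.

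Since commands are public, a decoy must receive the same commands as the string it protects. Suppose the specification forces different commands on two dangerous strings. One decoy can follow only one of them, whereas two decoys in the same plant state can follow both. Decoys are thus a resource that can be counted and used up.

To steer a decoy, the supervisor includes or omits an event that the plant cannot execute at that moment. This does not change the behavior, but it changes the attacker's knowledge, as remarked in [1, Section 4]. It also determines how permissive the supervisor can afford to be later. We shall make the right choice depend on the outcome of a computation of unbounded length.

### 3.2 Formal Setup

#### 3.2.1 Actuator Attacker

The attacker observes the events in $\Sigma_{o,A}$ and can attack those in $\Sigma_{c,A}$. An *architecture* consists of $\Sigma,\Sigma_c,\Sigma_o,\Sigma_{c,A},\Sigma_{o,A}$. We adopt the assumptions of [1] throughout.

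**Assumption 1.** $\Sigma_{c,A}\subseteq\Sigma_c\subseteq\Sigma_o$ and $\Sigma_{c,A}\subseteq\Sigma_{o,A}\subseteq\Sigma_o$.

The events in $\Sigma_o-\Sigma_{o,A}$ are called *hidden*. An architecture is *tame* if it has no attackable event or at most one hidden event.

Let $P_{o,A}$ be the projection onto $\Sigma_{o,A}^*$. The *view* of an observation $\sigma_1\cdots\sigma_n$, and of every string with this observation, is

$$(P_{o,A}(\sigma_1),V(\sigma_1))\cdots(P_{o,A}(\sigma_n),V(\sigma_1\cdots\sigma_n)).$$

An attacker $A$ maps each view to a subset of $\Sigma_{c,A}$, which replaces the attackable part of the current command.

#### 3.2.2 Attacked Closed-loop System

The plant follows the modified commands, and it is halted as soon as the supervisor's observation leaves $P_o(L(V/G))$. Let $L(V_A/G)$ be the resulting language, and let $L_{dmg}\subseteq L(G)$ be a regular set of damaging strings. The attacker is *successful* if

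$$L(V_A/G)\cap L_{dmg}\ne\varnothing\quad\text{and}\quad L(V_A/G)-P_o^{-1}P_o(L(V/G))\subseteq L_{dmg}\Sigma^*.$$

A supervisor is *resilient* if no attacker is successful. We use this notion only through the following result.

**Lemma 1** ([1, Theorem 1]). *Let $L(V/G)\cap L_{dmg}=\varnothing$. Then $V$ is resilient iff, for all $s\in L(V/G)$ and $\sigma\in\Sigma_{c,A}$ with $s\sigma\in L_{dmg}$, some $s'\in L(V/G)$ has the same view as $s$ and satisfies $s'\sigma\in L(G)-L_{dmg}$.*

We call such an $s$ a *target*, and $s'$ a *decoy* for it.

#### 3.2.3 Synthesis Problem

An *instance* consists of an architecture, $G$, $L_{dmg}$, and prefix-closed regular languages $K$ and $E$ with $\epsilon\in K\subseteq E\subseteq L(G)-L_{dmg}$. A *solution* is a resilient supervisor $V$ with

$$K\subseteq L(V/G)\subseteq E.$$

The case $K=\{\epsilon\}$ is Problem 2 of [1].

The behavior of a solution is *maximal* if no solution has a strictly larger behavior. The solution is then *maximally permissive*. The behavior is *supremal* if it contains the behavior of every solution.

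## 4 Resilient Synthesis for Normal Supervisors

### 4.1 Characterization of the Solutions

Let $O_V=P_o(L(V/G))$. Since $\Sigma_c\subseteq\Sigma_o$, we have $L(V/G)=L(G)\cap P_o^{-1}(O_V)$.

Fix a complete deterministic automaton, with state set $Z$, that recognizes each of $L(G)$, $L_m(G)$, $K$, $E$ and $L_{dmg}$ by a suitable set of final states. The *type* of $w\in P_o(L(G))$ is the set of states reached by the strings of $L(G)\cap P_o^{-1}(w)$. The type of $w$ determines whether $w\sigma\in P_o(L(G))$ and, if so, the type of $w\sigma$.

Let $Y$ be a set of observations and $U=L(G)\cap P_o^{-1}(Y)$. We call $Y$ *safe under* a command $\gamma$ if the following hold.

- (S1) $U\subseteq E$.
- (S2) If $s\in U$ and $s\sigma\in K$, then $\sigma\in\gamma$.
- (S3) For each $\sigma\in\Sigma_{c,A}$, if $U\sigma$ meets $L_{dmg}$, then it meets $L(G)-L_{dmg}$.

Safety depends only on $\gamma$ and on the set of types that occur in $Y$.

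**Lemma 2.** *$V$ is a solution iff, for every view, the observations in $O_V$ with that view are safe under their common command.*

*Proof.* Taken over all views, (S1) says that $L(V/G)\subseteq E$. By induction on the length of strings, (S2) says that $K\subseteq L(V/G)$. Condition (S3) is the condition of Lemma 1. ∎

**Lemma 3.** *Suppose every finite subset of $L\subseteq\Sigma^*$ lies in the behavior of some solution. Then so does $L$. If $L$ is decidable, then every function of PA degree computes such a solution.*

*Proof.* Form a tree whose nodes at level $n$ are assignments of commands to the observations of length at most $n$. Keep an assignment if all views of length at most $n$ pass the test of Lemma 2, and all strings of $L$ of length at most $n$ are generated. The levels are finite and nonempty, and they can be computed if $L$ is decidable. The infinite paths are the required solutions. Apply König's lemma and the last fact of Section 2. ∎

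### 4.2 Synthesis of Finite-State Solutions

**Theorem 1.** *It is decidable whether an instance has a solution, and if it has one, a finite-state solution can be computed. If it has a nonblocking solution, then it has a finite-state nonblocking solution.*

*Proof.* A *pool* is a finite nonempty set $X$ in which every element has a type. A *decision* on $X$ is a map $f:X\to\Gamma$ such that the types in each nonempty $f^{-1}(\gamma)$ are safe under $\gamma$. For $\gamma\in\Gamma$ and $o\in\Sigma_{o,A}\cup\{\epsilon\}$, let

$$X_{\gamma,o}=\{(x,\sigma)\mid f(x)=\gamma,\ \sigma\in\gamma\cap\Sigma_o,\ P_{o,A}(\sigma)=o,\ \sigma\text{ can extend the type of }x\},$$

where $(x,\sigma)$ has the extended type. The nonempty sets $X_{\gamma,o}$ are the *successors* of $X$ under $f$.

Start from the pool $\{\epsilon\}$ and identify $(w,\sigma)$ with $w\sigma$. The pools obtained are then the sets of observations whose views agree except possibly in the last command. By Lemma 2, a solution amounts to a tree of pools with a decision at every node.

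A *cover* is a type-preserving surjection $\pi:X'\to X$. If $f$ is a decision on $X$, then $f\circ\pi$ is a decision on $X'$. Moreover, $X'_{\gamma,o}$ is empty iff $X_{\gamma,o}$ is, and $(x,\sigma)\mapsto(\pi(x),\sigma)$ is a cover between them. A pool $X'$ covers $X$ iff the same types occur in both, each at least as often in $X'$. Hence, by Dickson's lemma, every infinite sequence of pools has a member that covers an earlier one.

Starting from $\{\epsilon\}$, explore all decisions and all successors, and *close* a node as soon as it covers a proper ancestor. The exploration is finitely branching and has no infinite branch, so it terminates. We can therefore decide whether there is a *certificate*: a finite tree in which each node either is closed, or carries a decision and has all its successors as children. A solution yields a certificate when its tree is cut at the closed nodes.

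Conversely, a certificate defines a finite-state supervisor. Its states are the pairs $(\nu,x)$, where $\nu$ is a node that is not closed and $x$ is an element of its pool. In this state it issues $f_\nu(x)$. On observing $\sigma$, it moves to the element $(x,\sigma)$ of the appropriate child. If that child is closed, it moves on to the ancestor through a fixed cover. Impossible observations lead to a default state.

Covers compose. So, by induction, each pool of this supervisor is mapped by a cover onto the pool of a single node $\nu$, and its commands are given by $f_\nu$ composed with that cover. The supervisor is therefore a solution.

Now let $V$ be a nonblocking solution. Which continuations of a string are allowed and marked depends only on its observation and its state in $Z$. We can thus choose $0=n_0<n_1<\cdots$ such that every string of $L(V/G)$ with $n_j$ observable events has a marked extension in $L(V/G)$ with fewer than $n_{j+1}$ observable events. Cut the tree of $V$ as before, but close a node only if it has some depth $n_j$ and covers an ancestor at some depth $n_i<n_j$. The result is still a certificate.

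Suppose a string $s$ takes the new supervisor to $(\nu,x)$. Then some $s'\in L(V/G)$ has observation $x$ and the same state in $Z$ as $s$. Follow a marked continuation of $s'$ from $s$. Either it is completed, or it meets a closed node and the supervisor returns to a node of depth $n_i$. In the second case, the choice of $n_{i+1}$ gives a marked continuation that meets no closed node. So the new supervisor is nonblocking. ∎

Applying Theorem 1 with an enlarged lower bound, we can decide whether a given regular language lies in the behavior of some solution.

### 4.3 Synthesis of Maximal Behaviors

**Theorem 2.** *Every solvable instance has a maximal behavior $L^*$ with the following properties.*

1. *$L^*$ is decidable.*
2. *For each $N$, one can compute a finite-state solution whose behavior agrees with $L^*$ on the strings of length at most $N$.*
3. *Every function of PA degree computes a solution with behavior $L^*$.*

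*Proof.* List $\Sigma^*$ as $s_0,s_1,\dots$, in order of length. Go through the list, and *accept* $s_n$ if some solution generates it together with all the strings accepted before. Each step is effective by Theorem 1, so the set $L^*$ of accepted strings is decidable.

Suppose a solution generates all accepted strings among $s_0,\dots,s_n$. Then it generates no rejected $s_j$ with $j\le n$, since otherwise $s_j$ would have been accepted. Together with Theorem 1, this gives item 2.

By Lemma 3, some solution generates all of $L^*$, and every function of PA degree computes one. By the previous paragraph, every such solution has behavior exactly $L^*$. This gives maximality and item 3. ∎

**Remark 1.** Call $V$ *irredundant* if it enables a controllable event $\sigma$ after $w\in O_V$ only when $w\sigma\in P_o(L(G))$. This restriction can be added to (S1)–(S3), so Theorems 1 and 2 also hold within the class of irredundant supervisors. The commands of such a supervisor can be computed from its behavior. Hence, if the class contains a solution, it contains a computable one that is maximally permissive within the class. The uncomputability proved below is therefore due to commands that list events the plant cannot execute.

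**Theorem 3.** *In a tame architecture, every solvable instance has a supremal behavior. A finite-state solution with this behavior can be computed in exponential time.*

*Proof.* If there is at most one hidden event, then a view determines the observation. If there is no attackable event, then (S3) is void. In both cases, (S1) and (S3) are conditions on single types.

Delete the types that violate them. Then repeatedly delete the types from which an uncontrollable event leads to a deleted type. Every solution stays within the remaining types.

Consider the supervisor that tracks the type and disables exactly the events that lead to deleted types. It satisfies (S1) and (S3). Its behavior contains that of every solution, and hence contains $K$. There are at most $2^{|Z|}$ types. ∎

## 5 Limits of Resilient Synthesis

We first define a simple resource game and embed it in the synthesis problem. The negative results are then obtained by programming this game.

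### 5.1 Payment Systems

A *payment system* has finitely many counters and a finite control graph with an initial node $q_0$. The counter $\mathsf{one}$ always has value 1, and the other counters start at 0. The edges leaving a node have distinct labels from $\{0,1\}$. Each edge carries one of four operations.

- $\mathrm{add}(x,y)$ sets $y:=y+x$. We write $\mathrm{inc}(y)$ for $\mathrm{add}(\mathsf{one},y)$.
- $\mathrm{reset}(x)$ sets $x:=0$.
- $\mathrm{pay}(S)$ decrements one counter from the set $S$.
- $\mathrm{offer}(x)$ changes nothing.

A *word* is the label sequence of a finite path from $q_0$. We think of it as chosen by the environment.

A *policy* $p$ assigns a counter $p(\omega)\in S$ to each word $\omega$ that ends with an operation $\mathrm{pay}(S)$, in such a way that no counter becomes negative along any word. Its *reward set* $R(p)$ consists of the words that end with an operation $\mathrm{offer}(x)$ at which $x>0$.

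We describe payment systems as programs. An edge that only serves for branching resets an unused counter.

### 5.2 Construction of the Plant

We treat two settings together.

- **Setting I.** The architecture is any one that is not tame. Choose distinct hidden events $a,b$ and an attackable event $d$. The symbols $c$ and $u$ also denote $d$.
- **Setting II.** $\Sigma=\Sigma_o=\{a,b,c,d,u\}$, $\Sigma_c=\{c,d\}$, $\Sigma_{o,A}=\{d,u\}$ and $\Sigma_{c,A}=\{d\}$.

Given a payment system, we let each plant string play the role of an *agent*. The agents are $\mathsf{watch}$, $\mathsf{lead}$, $\mathsf{bill}$ and the counters. A string whose agent is a counter $x$ is an *$x$-token*.

The strings $aa$, $ab$ and $ba$ take the initial state to $(\mathsf{watch},q_0)$, $(\mathsf{lead},q_0)$ and $(\mathsf{one},q_0)$, respectively. An edge $e$ from $q$ to $q'$ is simulated by a *round* of five events. For each agent $g$, the transitions are as follows.

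1. $(g,q)$ goes to $(g,e,1)$, by $a$ if $e$ is labeled 0 and by $u$ if $e$ is labeled 1.
2. $(g,e,1)\xrightarrow{a}(g,e,2)$, unless $e$ carries $\mathrm{reset}(g)$. In addition:
   - if $e$ carries $\mathrm{add}(x,y)$, then $(x,e,1)\xrightarrow{b}(y,e,2)$;
   - if $e$ carries a payment, then $(\mathsf{lead},e,1)\xrightarrow{b}(\mathsf{bill},e,2)$.
3. $(g,e,2)\xrightarrow{a}(g,e,3)$, except that in Setting II the agent $\mathsf{lead}$ makes this move by $c$ instead of $a$. In addition:
   - $(\mathsf{bill},e,2)\xrightarrow{c}\mathsf{bad}$;
   - in Setting I, $(\mathsf{lead},e,2)\xrightarrow{c}\mathsf{end}$.
4. $(g,e,3)\xrightarrow{a}(g,e,4)\xrightarrow{a}(g,q')$, for $g\ne\mathsf{bill}$.

The following transitions create the targets and their decoys.

5. $(\mathsf{watch},e,4)\xrightarrow{d}\mathsf{dmg}$ and $(\mathsf{lead},e,4)\xrightarrow{d}\mathsf{bad}$.
6. If $e$ carries $\mathrm{pay}(S)$, then $(\mathsf{bill},e,3)\xrightarrow{d}\mathsf{dmg}$, and $(x,e,3)\xrightarrow{d}\mathsf{bad}$ for $x\in S$.
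7. If $e$ carries $\mathrm{offer}(x)$, then $(\mathsf{watch},e,1)\xrightarrow{d}\mathsf{win}\xrightarrow{d}\mathsf{dmg}$ and $(x,e,1)\xrightarrow{d}\mathsf{cover}\xrightarrow{d}\mathsf{bad}$.

There are no other transitions. The strings that reach $\mathsf{dmg}$ form $L_{dmg}$. Those that reach neither $\mathsf{dmg}$ nor $\mathsf{bad}$ form $E$. Let $K_0$ be the set of strings of $E$ that do not end in $\mathsf{win}$. We take $K=K_0$ in Setting I and $K=\{\epsilon\}$ in Setting II.

Along each word there is exactly one $\mathsf{watch}$ string and one $\mathsf{lead}$ string. If the word $\omega$ ends with an offer, let $s_\omega$ be the string that follows $\omega$ and ends in $\mathsf{win}$. For a set $R$ of such words, put

$$\Phi(R)=K_0\cup\{s_\omega\mid\omega\in R\}.$$

Then $\Phi(R)\subseteq\Phi(R')$ iff $R\subseteq R'$. Since a finite transducer computes $\omega\mapsto s_\omega$, the language $\Phi(R)$ is regular iff $R$ is.

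### 5.3 Proof of Correctness

**Proposition 1.** *The following hold in both settings.*

1. *Every policy $p$ computes a solution $V$ with $L(V/G)=\Phi(R(p))$.*
2. *Every solution $V$ computes a policy $p$ with $L(V/G)\subseteq\Phi(R(p))$.*

*Proof.* The supervisor observes all the events that occur in the plant. Hence two strings with the same view have the same length. They also follow the same word, because the attacker can tell $a$ from $u$. By inspection of the transitions, there are three kinds of target, with these possible decoys.

| The target ends in | A decoy must end in |
|---|---|
| $(\mathsf{watch},e,4)$ | $(\mathsf{lead},e,4)$ |
| $(\mathsf{bill},e,3)$, where $e$ carries $\mathrm{pay}(S)$ | $(x,e,3)$ with $x\in S$ |
| $\mathsf{win}$ | $\mathsf{cover}$ |

For the last row, note that the states $(g,e,2)$ occur at the same position in a round as $\mathsf{win}$. They are entered by a hidden event, whereas $\mathsf{win}$ is entered by $d$.

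*Item 1.* We designate some tokens as *kept*. The initial token is kept, and the tokens that extend a kept token are kept, with one exception. In the last round of a word $\omega$ that ends with a payment, the lexicographically first kept $p(\omega)$-token is *spent*: from state $(p(\omega),e,2)$ on, neither it nor its extensions are kept. By induction, after each word the number of kept $x$-tokens equals the value of $x$ under $p$. In particular, the token to be spent exists.

The supervisor always enables $\Sigma_{uc}\cup\{a,b\}$. It enables further events only as follows.

- At the states $(g,q)$, it enables $u$.
- At $(g,e,1)$, where $e$ carries $\mathrm{offer}(x)$, it enables $d$ if $g=x$ or the current word is in $R(p)$.
- At $(g,e,2)$, it enables $c$ for $\mathsf{watch}$, for $\mathsf{lead}$ and for the kept tokens.

This supervisor is computable from $p$, and its behavior is $\Phi(R(p))$.

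Along any word, $\mathsf{watch}$, $\mathsf{lead}$ and the kept tokens have the same view. At an offer this holds because the word is in $R(p)$ iff there is a kept $x$-token. So $\mathsf{lead}$ is a decoy for $\mathsf{watch}$. A bill has the same view as the token spent in its round, which is therefore a decoy for it. If $\omega\in R(p)$, a kept $x$-token moves to $\mathsf{cover}$ and gives a decoy for $s_\omega$. By Lemma 1, $V$ is a solution.

*Item 2.* Along every word, the $\mathsf{watch}$ string is in $L(V/G)$. In Setting I it belongs to $K$, and in Setting II its events are uncontrollable. By the first row of the table, the $\mathsf{lead}$ string is also in $L(V/G)$ and has the same view. Consequently all the bills are in $L(V/G)$, again because they belong to $K$ or are reached from $\mathsf{lead}$ by uncontrollable events.

At $(\mathsf{lead},e,2)$ the command contains $c$. In Setting I the lower bound requires this, and in Setting II the $\mathsf{lead}$ string continues by $c$. At $(\mathsf{bill},e,2)$ the command does not contain $c$, since $L(V/G)\subseteq E$.

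Call a token of $L(V/G)$ *live* if it has the same view as the $\mathsf{lead}$ string along its word. Every live token at the end of a round extends a token that was live at the start of that round. We define $p$ by induction on words, maintaining the invariant

$$\text{number of live }x\text{-tokens}\ \le\ \text{value of }x\qquad\text{for every counter }x.$$

The invariant holds initially. It is preserved by additions, resets and offers, by rule 2 of the construction.

Suppose $\omega$ ends with $\mathrm{pay}(S)$. Take the lexicographically first decoy for the bill of this round. It is an $x$-token with $x\in S$, and we put $p(\omega)=x$. The bill extends the $\mathsf{lead}$ string of the start of the round, so this token was live at that point. Hence $x>0$, and the payment is possible. At $(x,e,2)$ the token received the command of the bill, which lacks $c$. So it is no longer live, and the invariant is preserved.

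Thus $p$ is a policy, and it is computable from $V$. Finally, suppose $s_\omega\in L(V/G)$, where $\omega$ ends with $\mathrm{offer}(x)$. A decoy for $s_\omega$ extends an $x$-token that has the view of $\mathsf{watch}$, and is therefore live. So $x>0$ and $\omega\in R(p)$. ∎

It follows that the instance has a supremal behavior iff there is a greatest reward set $R^*$. In that case the supremal behavior is $\Phi(R^*)$. Moreover, every maximally permissive solution then computes a policy with reward set $R^*$, and conversely.

### 5.4 Uncomputability of Maximally Permissive Supervisors

We need payments that a policy may decline at the price of all later rewards. They use a *ticket* counter $h$ and a *waiver* counter $v$. Define

$$\mathrm{soft}(S):\quad \mathrm{add}(v,v);\ \ \mathrm{add}(h,v);\ \ \mathrm{pay}\{h,v\};\ \ \mathrm{add}(v,v);\ \ \mathrm{pay}(S\cup\{v\}).$$

From $(h,v)=(1,0)$, the first three operations let the policy choose between $(1,0)$ and $(0,1)$. In the first case it must then pay from $S$. In the second case it can pay from $v$, and it can do so in every later $\mathrm{soft}$ block, but $h$ stays 0.

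So a policy holds the ticket only as long as it pays every $\mathrm{soft}(S)$ from $S$. Call a policy *greedy* if it keeps the ticket whenever $S$ contains a positive counter, and pays from $v$ once the ticket is gone.

**Theorem 4.** *In both settings, given c.e. sets $A_0$ and $A_1$, one can compute a solvable instance that has a supremal behavior iff $A_0\cap A_1=\varnothing$. If the sets are disjoint, then every maximally permissive solution computes a function separating them, and every separating function computes a maximally permissive solution.*

*Proof.* Let $M_i$ be a counter machine with counters $z_1,\dots,z_r$ that halts exactly on the inputs in $A_i$. The payment system has four stages.

1. Execute $\mathrm{inc}(h);\mathrm{inc}(z_0)$. Then repeat $\mathrm{inc}(z_1);\mathrm{inc}(t)$ as often as the environment chooses, say $n$ times.
2. Execute $\mathrm{inc}(y_0);\mathrm{inc}(y_1);\mathrm{pay}\{y_0,y_1\}$.
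3. The environment chooses $i\in\{0,1\}$ and follows the program of $M_i$. An increment of $z_j$ is executed as $\mathrm{inc}(z_j);\mathrm{inc}(t)$. At a test of $z_j$, the environment chooses either the zero branch, executed as $\mathrm{reset}(z_j)$, or the decrement branch, executed as $\mathrm{soft}\{z_j\};\mathrm{soft}\{t\}$.
4. At the halting instruction, repeat forever
$$\mathrm{soft}\{z_0,\dots,z_r\};\quad\mathrm{soft}\{t,y_i\};\quad\mathrm{offer}(h).$$

Each policy defines a function $\chi$, where $y_{\chi(n)}$ is the counter that remains 1 after Stage 2 on input $n$. Each $\chi$ arises from a greedy policy that is computable from $\chi$. In particular, the instance is solvable.

Consider a word $\omega$ that ends with the $m$-th offer of Stage 4. To be rewarded, it must find $z_j>0$ at every decrement branch in Stage 3. This is a property of $\omega$ alone, and we assume that it holds. The payments from $t$ in Stage 3 are then possible too, because $t\ge z_1+\dots+z_r$ between instructions.

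Let $\lambda$ be the total amount destroyed by the resets of Stage 3, and let $T$ be the value of $t$ on entering Stage 4 with the ticket. Both depend only on $\omega$. At that moment,

$$z_0+\dots+z_r=T+1-\lambda.$$

So a policy can be rewarded at $\omega$ only if

$$m\le T+1-\lambda\quad\text{and}\quad m\le T+[\chi(n)=i],$$

where the bracket is 1 if $\chi(n)=i$ and 0 otherwise. A greedy policy is rewarded whenever both inequalities hold.

This condition depends on $\chi$ only if $\lambda=0$ and $m=T+1$. Now $\lambda=0$ means that every zero branch was taken at a zero counter, so Stage 3 is the true halting computation of $M_i$ on $n$. Hence, for given $n$ and $i$, there is exactly one such word $\omega_{n,i}$ if $n\in A_i$, and none otherwise.

The reward set of a greedy policy is therefore

$$R_\chi=R_0\cup\{\omega_{n,i}\mid n\in A_i,\ \chi(n)=i\},$$

where $R_0$ does not depend on $\chi$ and contains no $\omega_{n,i}$. Every other policy with the same $\chi$ earns a subset of $R_\chi$.

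If $n\in A_0\cap A_1$, then each of $\omega_{n,0}$ and $\omega_{n,1}$ can be earned, but not both. So there is no greatest reward set. If the sets are disjoint, then there is a greatest reward set, and it equals $R_\chi$ exactly when $\chi$ separates them. Proposition 1 completes the proof. ∎

**Corollary 1.** *In every architecture that is not tame, there is an instance with the following properties.*

1. *It has finite-state solutions.*
2. *It has a supremal behavior, and this behavior is decidable.*
3. *Every maximally permissive solution has PA degree. In particular, none is computable.*

*In Setting II there is such an instance with $K=\{\epsilon\}$. In an architecture that is not tame, a function computes a maximally permissive solution of every solvable instance iff it has PA degree.*

*Proof.* Apply Theorem 4 with $A_i=\{e\mid\varphi_e(e)=i\}$, and use Theorems 1 and 2. ∎

The smallest case has three events, all observed by the supervisor. Two are uncontrollable and hidden, and the third is attackable.

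**Remark 2.** In this instance, every computable solution misses infinitely many strings of the supremal behavior. Otherwise, a finite change to its function $\chi$ would give a computable separating function. Also, by Theorem 1, every finite-state solution can be strictly improved by another finite-state solution. Successive improvement thus never terminates.

### 5.5 Deciding Maximal Permissiveness

For a counter machine $M$, we define a program $\mathrm{Loop}(M)$ in the manner of [14]. It has a budget counter $\beta$ and a clock counter $\kappa$. One *pass* follows the program of $M$ as follows.

- Every instruction begins with $\mathrm{pay}\{\beta\};\mathrm{inc}(\kappa)$.
- An increment of $z_j$ continues with $\mathrm{pay}\{\beta\};\mathrm{inc}(z_j)$.
- A test of $z_j$ branches into $\mathrm{reset}(z_j)$ and $\mathrm{pay}\{z_j\};\mathrm{inc}(\kappa)$.
- At the halting instruction, $\kappa$ and all the $z_j$ are added to $\beta$ and reset, and a new pass begins.

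Call a path *payable from $n$* if no counter becomes negative along it when $\beta$ starts at $n$, and $\kappa$ and the $z_j$ start at 0.

**Lemma 4.** *$\mathrm{Loop}(M)$ has an infinite path that is payable from some $n$ iff $M$ halts from zero counters.*

*Proof.* If $M$ halts, repeat its computation with a large enough budget.

Conversely, consider an infinite payable path. Each instruction lowers $\beta$, so every pass is finite. The sum $\beta+\kappa+\sum_jz_j$ never increases from one instruction to the next, and it decreases when a zero branch is taken at a nonzero counter. Some pass therefore takes no such branch, and that pass is a halting computation of $M$. ∎

**Theorem 5.** *In both settings, the following hold for solvable instances.*

1. *It is $\Pi^0_1$-complete whether a given finite-state solution is maximally permissive.*
2. *It is undecidable whether some maximally permissive solution is finite-state.*
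3. *It is $\Pi^0_1$-complete whether a supremal behavior exists.*
4. *It is $\Sigma^0_3$-complete whether some maximally permissive solution is computable.*

*Proof.* *Upper bounds.* A solution $V$ is maximally permissive iff, for all $s\notin L(V/G)$, no solution generates $L(V/G)\cup\{s\}$. For finite-state $V$, this is a $\Pi^0_1$ condition by Theorem 1.

For computable $V$, Lemma 3 lets us say instead that, for each $s\notin L(V/G)$, no solution generates some finite subset of $L(V/G)\cup\{s\}$. This is $\Pi^0_2$. Being a total function and a solution is $\Pi^0_2$ as well, so the question in item 4 is $\Sigma^0_3$.

Again by Lemma 3, a supremal behavior exists iff every finite set of strings that solutions can generate one at a time is generated by a single solution. This is $\Pi^0_1$.

*Items 1 and 2.* We modify $\mathrm{Loop}(M)$ so that the policy selects the branches.

- Replace each $\mathrm{pay}\{x\}$ by $\mathrm{add}(v,v);\mathrm{pay}\{x,v\}$.
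- Before each branching, insert $\mathrm{inc}(y_0);\mathrm{inc}(y_1);\mathrm{pay}\{y_0,y_1\}$.
- Begin branch $i$ with $\mathrm{add}(y_{1-i},v);\mathrm{reset}(y_0);\mathrm{reset}(y_1)$.

Once $v>0$, all later payments can be made. Suppose $v=0$. It stays 0 while the environment takes the branches $i$ with $y_i=1$, and it becomes 1 at the first deviation. So, starting with $v=0$ and $\beta=n$, a policy can make all payments on all words iff $\mathrm{Loop}(M)$ has an infinite path payable from $n$.

The full system first repeats $\mathrm{inc}(\beta)$ as often as the environment chooses, say $n$ times. It then executes $\mathrm{inc}(h);\mathrm{inc}(v);\mathrm{pay}\{h,v\}$. Next the environment chooses one of two continuations.

- Run the modified loop.
- Repeat $\mathrm{inc}(z)$ some number $j$ of times, for a new counter $z$. Then repeat $\mathrm{soft}\{z\};\mathrm{offer}(h)$ forever.

A policy can always keep the waiver, and then it earns nothing. So $K_0$ is the behavior of a solution, and Theorem 1, with both bounds equal to $K_0$, computes a finite-state solution $V_0$ with this behavior.

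If $M$ does not halt, then by Lemma 4 no policy can keep the ticket. All reward sets are empty, and $V_0$ is maximally permissive.

If $M$ halts, then the ticket can be kept for a nonempty set of values $n$. The policy that keeps it for exactly these values, and is greedy in the second continuation, has the greatest reward set. For such $n$, it earns the $m$-th offer iff $m\le j$. This set is not regular, so neither $V_0$ nor any other finite-state solution is maximally permissive.

*Item 3.* Apply Theorem 4 with $A_0=A_1=\mathbb N$ if $M$ halts, and $A_0=A_1=\varnothing$ otherwise.

*Item 4.* By Theorem 4, it suffices to show that it is $\Sigma^0_3$-hard whether two disjoint c.e. sets have a computable separating function. We recall the standard argument. Every $\Sigma^0_3$ statement has the form "one of the uniformly c.e. sets $B_0,B_1,\dots$ is infinite" [20].

Call $t$ a *stage for $e$* if $t=0$ or one of $B_0,\dots,B_e$ receives a new element at step $t$. For such a $t$, put the code $\langle e,t\rangle$ into $A_{1-i}$ if $\varphi_e(\langle e,t\rangle)$ returns $i\in\{0,1\}$ in fewer steps than the next stage for $e$. If there is no next stage, any number of steps is allowed. The sets $A_0$ and $A_1$ are c.e. and disjoint.

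If all the $B_m$ are finite, then the last stage for $e$ shows that $\varphi_e$ is not a separating function. Otherwise, let $m$ be least with $B_m$ infinite. Only finitely many codes with $e<m$ are used, and for $e\ge m$ one can wait for the next stage. So $A_1$ is decidable, and its characteristic function separates the two sets. ∎

### 5.6 Nonblocking Supervisors

**Theorem 6.** *It is $\Sigma^0_1$-complete whether an instance has a nonblocking solution. This holds already for $K=\{\epsilon\}$ and the architecture with $\Sigma=\Sigma_o=\{a,b,c,d\}$, $\Sigma_c=\{c,d\}$ and $\Sigma_{o,A}=\Sigma_{c,A}=\{d\}$.*

*Proof.* By Theorem 1, it suffices to search through the finite-state supervisors. Each of them can be checked effectively, with resilience decided by the algorithm of [1]. So the problem is $\Sigma^0_1$.

For hardness, take the system that repeats $\mathrm{inc}(\beta)$ some number of times and then runs the original $\mathrm{Loop}(M)$, with $\mathrm{offer}(\mathsf{one})$ added at the end of each pass. Build the plant of Setting II, with one change: in rule 1, use $c$ for label 0 and $d$ for label 1. The supervisor now controls which words are followed. Mark all states except $(\mathsf{watch},q)$ and $(\mathsf{watch},e,i)$, for all $q$, $e$ and $i$.

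The attacker can still tell the two labels apart, so the table of decoys is unchanged. Once $\mathsf{watch}$ has begun a round, it can complete the round by uncontrollable events. The proof of Proposition 1(2) therefore shows that all payments can be made along every word that $\mathsf{watch}$ follows in $L(V/G)$.

Let $V$ be a nonblocking solution. The only marked state that $\mathsf{watch}$ can reach is $\mathsf{win}$. So every word that it follows extends to another such word that ends with a further offer. Iterating gives an infinite payable path of the loop, and $M$ halts by Lemma 4.

Conversely, suppose $M$ halts, and fix an infinite payable word that repeats its computation. Use the supervisor of Proposition 1(1) along this word, but at the states $(g,q)$ enable only the event for the next label among $c$ and $d$. The same proof shows that it is a solution. Every offer is rewarded, so $\mathsf{watch}$ can always reach $\mathsf{win}$. All the other strings are marked. ∎

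In particular, no computable function of the instance bounds the number of states that a nonblocking resilient supervisor may need.

## 6 Discussions and Conclusions

Under the normality assumptions of [1], a resilient supervisor can be found whenever one exists, and finite memory suffices. The two other classical goals behave differently. The existence of a nonblocking resilient supervisor is undecidable. Outside the tame architectures, maximal permissiveness can require an uncomputable supervisor, even when the optimal behavior is unique and decidable.

A synthesis method for this model must therefore give something up. Theorem 2 provides finite-state solutions that agree with a maximal behavior up to any chosen length. Remark 1 provides computable solutions that are optimal among irredundant supervisors, whenever that class contains a solution. Theorem 3 provides full optimality when at most one event is hidden.

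Some questions remain. First, our dichotomy over all architectures uses a lower bound on the behavior. Without one, we have proved uncomputability only in Setting II. We do not know what happens, for example, if $K=\{\epsilon\}$ and the attacker observes every controllable event.

Secondly, the existence of a finite-state maximally permissive solution is $\Pi^0_1$-hard and lies in $\Sigma^0_2$, and we have not determined its exact level.

Finally, we have considered only deterministic supervisors that issue a command after every observation, and only the weak attack goal of [1]. The active and risky attackers proposed there are not covered.
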